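# The Price of Diverse Failure: Optimal Polynomial-Time Error Shaping for Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority vote works better when a model's mistakes are spread out, and Baek et al. (2026) proposed a reward that trains for this. We determine how well any efficient training method can do in the worst case. The *cost* of a policy is, roughly, the number of votes that cuts its error by a factor $e$ on its hardest training question. Suppose there are $m$ answers, and a policy class closed under mixing contains a policy of cost $n$. First, we show that a **tilted diverse failure reward**, given a reward-maximization oracle, reaches cost $O(n\sqrt{\min(m,n)})$. Improving this guarantee is NP-hard, **even in the leading constant**. For $m\ge n$, efficient training can therefore need order $n^{3/2}$ votes where $n$ would suffice. Second, we study policies that choose the final answer from a sampled reasoning trace. Here the barrier persists for independent weighted votes and **anti-votes**, but $R$ rounds of **distributional reflection** need only $n\min(m,n)^{1/(2R)}$ samples per round, up to logarithmic factors. Finally, for tabular policies and fixed vote budgets, we determine the best polynomial-time guarantee for benchmark-average accuracy.

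## 1. Introduction

A language model can be made more accurate by sampling several solutions and returning the most frequent answer (Wang et al., 2023). The outcome depends both on how often the model is right and on how often its mistakes coincide. D-FUSEr (Baek et al., 2026) builds on this with three tools: a reward that gives half credit to uncommon mistakes, anti-votes against likely mistakes, and reflection on the histogram of earlier answers. Its authors prove that the reward and majority-vote accuracy increase together, for one question with three answers and fixed single-sample accuracy.

In training, one policy serves many questions, and accuracy is traded against the shape of the errors. The underlying question is therefore computational: *how close can efficient training come to the best voter in the policy class, and which reward gets there?*

The difficulty is that a vote can be won in two ways. One policy is right with probability $1/n$ and almost never repeats a mistake. Another is right with probability $1/2+1/\sqrt n$ and always makes the same mistake. Each needs order $n$ votes. Now follow the second with probability $1/\sqrt n$ and the first otherwise. The correct answer leads by order $1/n$ per vote, with variance of order $1/\sqrt n$, so the mixture needs order $n^{3/2}$ votes. We show that this non-convexity is exactly what efficient training must pay for.

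**Contributions:** Let $M=\min(m,n)$. All guarantees are worst-case and concern a finite set of training questions.

First, we raise the half credit of D-FUSEr to a specific value above $1/2$ and reweight questions as in boosting. With a reward oracle, this reaches an explicit cost of order $n\sqrt M$ (Theorem 4.2). Maximizing the untilted reward can give order $nM$ (Proposition 4.3).

Second, we prove that this explicit cost is the exact NP-hardness threshold for tabular policy classes, for every $m\ge3$ (Theorem 4.4). The lower bound covers every test-time scheme that sees only sampled answers.

Third, we separate the other two tools in the setting where the policy reads an answer off a trace. Independent ballots with real weights on $k$ answers still cost order $n\sqrt M/k$ under efficient training (Theorem 4.5). Reflection does better. For $m=n$, it lowers the exponent from $3/2$ to $5/4$ with two rounds, and to $1$ with logarithmically many (Theorem 4.6).

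Finally, we drop the assumption that some policy succeeds on every question. For tabular classes and fixed budgets, maximizing the concave envelope of vote accuracy gives the best polynomial-time guarantee on average accuracy (Theorem 4.7).

## 2. Preliminaries

There are $Q$ questions, and question $x$ has correct answer $y_x\in[m]$. A policy $\pi$ induces an answer distribution $p_x^\pi$ in the simplex $\Delta^m$. We omit $x$ when it is clear.

**Majority vote aggregation.** Let $\mathrm{Acc}(p;N)$ be the probability that the most frequent of $N$ independent answers is correct, with uniform tie-breaking. Define the *margin*
$$H(p)=\sqrt{p_y}-\max_{j\ne y}\sqrt{p_j}.$$
For $0<H<1$, the Chernoff bound and Cramér's theorem give
$$1-\mathrm{Acc}(p;N)\le(m-1)(1-H^2)^N,\qquad 1-\mathrm{Acc}(p;N)=(1-H^2)^{N+o(N)}$$
(see Cordero-Encinar & Duncan, 2025). The **cost** of $\pi$ is $\max_x H(p_x^\pi)^{-2}$, and is infinite if some margin is not positive.

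Throughout, $\gamma\in(0,1/2]$ is a given rational number, $n=\gamma^{-2}$, and $M=\min(m,n)$.

**Policy classes.** We use three nested models.

- A *mixture class* is closed under choosing a policy at random for each sample. Its *reward oracle* takes a reward for each question–answer pair and returns a policy of maximum total expected reward. This models one run of reinforcement learning.
- A *tabular class* is given by explicit rational tables. Question $x$ draws a context $s\sim P_x$. The policy sees only $s$ and picks a random action $a$. The answer is then drawn from a distribution specified for $(x,s,a)$. The oracle runs in polynomial time, by maximizing one context at a time.
- A *read-out class* is a tabular class in which the action is the answer. We then call $s$ a *trace*, and a policy is any map $F$ from traces to $\Delta^m$.

In complexity statements, the tables are the input and all other parameters are fixed.

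**Weighted votes and anti-votes.** In a read-out class, a *$k$-ballot policy* maps each trace to a bounded random vector $B\in\mathbb R^m$ with at most $k$ nonzero entries. Independent ballots are summed, and the largest coordinate wins. A confidence-weighted vote has $k=1$. A vote together with an anti-vote of any weight has $k=2$.

For a bounded random variable $X$, let
$$I(X)=\sup_{t\ge0}\big(1-\mathbb E e^{-tX}\big).$$
By Cramér's theorem, the probability that $N$ copies of $X$ have nonpositive sum decays with base $1-I(X)$. The cost of a ballot policy is $\max_{x,\,b\ne y_x}1/I(B_{y_x}-B_b)$. For ordinary votes this agrees with the definition above.

## 3. Methodology

### 3.1. Tilted Diverse Failure Reward

For a designated mistake $b$ and a *tilt* $\lambda\ge1$, define
$$r_\lambda(Z;y,b)=\mathbf 1\{Z=y\}+\frac{\lambda}{1+\lambda}\,\mathbf 1\{Z\notin\{y,b\}\}.$$
Its expectation is $(\lambda+p_y-\lambda p_b)/(1+\lambda)$. The D-FUSEr reward is the case $\lambda=1$, with $b$ the most common mistake.

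Let $0<\beta_0\le\beta_1$ solve
$$(\gamma+\beta_0)^2+(m-1)\beta_0^2=1,\qquad(\gamma+\beta_1)^2+\beta_1^2=1.$$
With $y=1$, these give the distributions of margin $\gamma$ whose errors are most diverse and most concentrated:
$$p^{\rm div}=\big((\gamma+\beta_0)^2,\beta_0^2,\dots,\beta_0^2\big),\qquad p^{\rm con}=\big((\gamma+\beta_1)^2,\beta_1^2,0,\dots,0\big).$$
From now on, set
$$\lambda=1+\frac{2\gamma}{\beta_0+\beta_1},\qquad \tau=\gamma^2+(\lambda-1)\beta_0\beta_1,\qquad \Phi=\Big(1-\frac1\lambda\Big)\tau .$$

### 3.2. Training

Keep a tally $N_{x,j}$, initially zero, for each question and answer. Given a step size $\eta$, repeat the following for $t=1,\dots,T$.

1. Put normalized weights $w_t(x,b)\propto\exp\big(\eta(\lambda N_{x,b}-N_{x,y_x})\big)$ on the pairs $(x,b)$ with $b\ne y_x$.
2. Call the oracle to get $\pi_t$ maximizing $\sum_{x,b}w_t(x,b)\,\mathbb E\, r_\lambda(Z;y_x,b)$.
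3. Draw one answer per question from $\pi_t$ and add it to the tallies.

Return the uniform mixture of $\pi_1,\dots,\pi_T$.

### 3.3. Spectral Training for Read-Out Classes

For a read-out policy $F$, define
$$G_x=\mathbb E_{s\sim P_x}\big[F(s)F(s)^\top\big],\qquad \sigma_x=\max\big(\gamma,\|G_x\|_{\rm op}^{1/2}\big).$$
Spectral training finds $F$ such that
$$p_{x,y_x}-p_{x,b}\ \ge\ \gamma\sigma_x/2\qquad\text{for all }x\text{ and }b\ne y_x. \tag{1}$$
This is a convex problem, and it is feasible whenever some policy has cost at most $n$ (Lemma A.2).

### 3.4. Distributional Reflection with a Shortlist

Given $F$, we sample in $R$ rounds and maintain a shortlist $J$, initially $[m]$. Let $L=\lceil\log_2(1/\gamma)\rceil$ and $F_J(s)=\sum_{j\in J}F_j(s)$. The *level* of a trace $s$ is the largest $\ell\in\{0,\dots,L\}$ with $F_J(s)\le2^{-\ell}$.

A round has batches $\ell=0,\dots,L$, each with $n_0$ fresh samples. If a sample in batch $\ell$ has a trace of level $\ell$, it answers $j\in J$ with probability $2^\ell F_j(s)$. In every other case it abstains by giving an answer outside $J$. In round 1 all traces have level 0, so only batch 0 is run and nobody abstains.

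From the batch frequencies $\tilde p_{\ell,j}$, compute
$$\hat p_j=\sum_\ell2^{-\ell}\tilde p_{\ell,j},\qquad \hat v_j=\sum_\ell4^{-\ell}\tilde p_{\ell,j}\qquad(j\in J).$$
After round $t<R$, keep the $\lfloor M^{1-t/R}\rfloor$ answers with the largest $\hat v_j$. After round $R$, keep none. An answer that leaves the shortlist receives its current $\hat p_j$ as its score, and the highest score wins.

Each sample thus outputs one answer, and rounds communicate only through histograms. Later rounds focus on the answers whose support is still uncertain.

## 4. Theory

We first analyze the tilted reward and prove it optimal. We then turn to anti-votes, refinement, and average accuracy. Proofs are in Appendix A.

### 4.1. The Tilted Reward and Majority-Vote Cost

**Lemma 4.1 (Margin of a Mixture).**

1. *If $H(p)\ge\gamma$, then $p_y-\lambda p_b\ge\tau$ for all $b\neq y$.*
2. *If $p_y-\lambda p_b\ge\tau'>0$ for all $b\ne y$, then $H(p)\ge\sqrt{(1-1/\lambda)\tau'}$.*
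3. *Some mixture $p^\ast$ of $p^{\rm div}$ and $p^{\rm con}$ has $H(p^\ast)=\sqrt\Phi$.*
4. *Uniformly in $m$ and $\gamma$, we have $1/\Phi=\Theta(n\sqrt M)$. For fixed $m$ and $\gamma\to0$,*
$$\frac1\Phi\sim\frac{(\sqrt m+\sqrt2)^2}{4\sqrt{2m}}\,n.$$

**Theorem 4.2 (Guarantee of the Tilted Reward).** *Suppose a mixture class contains a policy of cost at most $n$. Let $0<\varepsilon<\Phi$ and $0<\delta<1$, and set*
$$\eta=\frac{2\varepsilon}{(1+\lambda)^2},\qquad T=\Big\lceil\frac{8(1+\lambda)^2}{\varepsilon^2}\log\frac{Qm}\delta\Big\rceil .$$
*With probability at least $1-\delta$, the procedure of Section 3.2 returns a policy of cost at most $1/(\Phi-\varepsilon)$.*

The tilt differs from 1 by only $\Theta(1/\sqrt n)$, but this difference matters.

**Proposition 4.3 (The Untilted Reward).** *For every $m\ge3$ and $\gamma$, there is a one-question mixture class with a policy of cost $n$ in which the maximizer of $\mathbb E\,r_1$, with $b$ the true most common mistake, has cost $\Theta(nM)$. For fixed $m$ and $\gamma\to0$, this cost is $(1+o(1))\,mn/2$.*

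| Number of answers $m$ | 3 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Untilted reward (Proposition 4.3) | 1.5 | 2 | 5 | 50 | 500 |
| Tilted reward (Theorem 4.2) | 1.01 | 1.03 | 1.17 | 2.30 | 6.10 |

*Table 1.* Cost divided by $n$ as $\gamma\to0$, computed from the formulas above.

### 4.2. Optimality

An *$N$-sample scheme* draws $N$ answers one at a time. It chooses each policy in the class from the answers seen so far, and outputs any function of the answers. It may be randomized and may depend on the tables, but it observes the current question only through the answers.

**Theorem 4.4 (Exact Hardness Threshold).** *Fix $m\ge3$ and $\gamma$. There is a sequence $\mathrm{err}_N=(1-\Phi)^{N+o(N)}$ such that, for every $N$ and every small $\varepsilon>0$, it is NP-hard to distinguish the following cases for a tabular class.*

- ***Yes:*** *some policy has cost at most $n$.*
- ***No:*** *every policy has margin at most $\sqrt\Phi+\varepsilon$ on all but an $\varepsilon$ fraction of the questions. Moreover, every $N$-sample scheme has average error at least $\mathrm{err}_N-\varepsilon$.*

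The margins of a given tabular policy can be computed efficiently. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method guarantees any fixed cost below $1/\Phi$. This holds even for methods that read the tables directly and use no reward.

### 4.3. Anti-Votes

A read-out policy has more freedom, since it can turn a trace into any ballot it likes. The barrier survives as long as ballots are short.

**Theorem 4.5 (Short Ballots).** *There is an absolute constant $c>0$ such that the following hold for read-out classes and every $k\ge1$.*

1. *If some ordinary policy has cost at most $n$, then a $k$-ballot policy of cost at most $32n(1+\sqrt M/k)$ can be found in polynomial time.*
2. *If $c\sqrt M>k$, it is NP-hard to distinguish classes in which some ordinary policy has cost at most $n$ from classes in which every $k$-ballot policy has cost greater than $cn\sqrt M/k$.*

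So anti-votes and confidence weights improve the worst-case guarantee by at most a constant factor, however their weights are chosen.

### 4.4. Iterative Refinement

**Theorem 4.6 (Reflection Breaks the Barrier).** *Suppose a read-out class contains a policy of cost at most $n$. Let $R\ge1$ and $0<\delta<1$. After polynomial-time spectral training, the procedure of Section 3.4 answers each question correctly with probability at least $1-\delta$, using*
$$O\Big(R\,n\,M^{1/(2R)}\,\log n\,\log\frac{mR}{\delta}\Big)$$
*samples in total.*

Taking $R=\lceil\log M\rceil$ matches the best voter in the class up to logarithmic factors, although finding that voter is NP-hard. Together, Theorems 4.5 and 4.6 give a computational reason to use distributional reflection.

### 4.5. Average Accuracy

Fix vote budgets $N_0$ and $N$, and list the correct answer first in each $p_x$. Let $\bar f$ be the least concave function on $\Delta^m$ that is at least $\mathrm{Acc}(\cdot\,;N_0)$. For $a\in[0,1]$, define
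$$\Psi(a)=\min\big\{\mathbb E\,\mathrm{Acc}(P;N):\ P\text{ is a random point of }\Delta^m,\ \mathbb E\bar f(P)\ge a\big\}.$$

**Theorem 4.7 (The Concave Envelope Is Optimal).** *Fix $m,N_0,N,a$ and $\varepsilon>0$, and consider tabular classes.*

1. *If some policy has average $N_0$-vote accuracy at least $a$, then approximately maximizing $\mathbb E_x\bar f(p^\pi_x)$ gives, in polynomial time, a policy of average $N$-vote accuracy at least $\Psi(a)-\varepsilon$.*
2. *It is NP-hard to distinguish classes in which some policy has average $N_0$-vote accuracy at least $a-\varepsilon$ from classes in which every policy has average $N$-vote accuracy at most $\Psi(a)+\varepsilon$.*

## 5. Related Works

**Training for Majority Vote.** Baek et al. (2026) introduced the three mechanisms studied here. Tang et al. (2025) and Ousherovitch & Tewari (2026) derive gradient methods for voting objectives. Cordero-Encinar & Duncan (2025) use the error exponent of the vote for certification and test-time training. Komiyama et al. (2025) choose mixtures of models by a mixed-integer program in the limit of infinitely many votes, and then maximize an additive margin. To our knowledge, earlier work does not determine how closely efficient training can approach the best error exponent in a class.

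**Boosting.** The loop in Section 3.2 is multiclass boosting by multiplicative weights (Freund & Schapire, 1997; Mukherjee & Schapire, 2013), and its regret analysis is standard. Differences of square roots also appear in boosting with abstention (Schapire & Singer, 1999). Our contributions are the choice of tilt, the comparison with the best randomized voter, and the matching hardness.

**Hardness and Interaction.** Reductions that match a convex relaxation are known for coverage and constraint satisfaction problems (Feige, 1998; Raghavendra, 2008). Lemma A.1 is in the spirit of Feige's reduction. The proof of Theorem 4.5 uses long codes (Bellare et al., 1998) and the method of decoding a few important coordinates, from promise constraint satisfaction (Austrin et al., 2017; Barto et al., 2021). Section 3.4 shares the idea of localizing and then refining with communication-constrained distribution estimation (Chen et al., 2021).

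## 6. Conclusion

With the right tilt and with reweighted questions, the three-level diverse failure reward attains the best worst-case error exponent available to polynomial-time training, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The remaining loss, a factor of order $\sqrt{\min(m,n)}$, comes from mixing diverse and concentrated failures. In read-out classes, anti-votes cannot remove this loss, while distributional reflection removes it up to logarithms.

**Limitations.** The results concern training questions and worst-case classes, and we report no experiments. Theorem 4.2 assumes an optimizer that at least matches the comparison policy on each reward. Spectral training needs the trace distributions explicitly. We do not prove that the exponent in Theorem 4.6 is optimal for $R\ge2$. Theorem 4.5 covers sums of identically distributed ballots, and leaves open other one-round schemes for read-out classes.

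## A. Theoretical Results and Deferred Proofs

### A.1. Proof of Lemma 4.1

**Part 1.** Expanding both sides shows that, for every real $\beta$,
$$(\gamma+\beta)^2-\lambda\beta^2=\tau+(\lambda-1)(\beta-\beta_0)(\beta_1-\beta). \tag{2}$$
It suffices to treat the most common mistake $b$. Put $\beta=\sqrt{p_b}$. Since $(\gamma+\beta)^2+\beta^2\le p_y+p_b\le1$, we have $\beta\le\beta_1$.

If $\beta\ge\beta_0$, the claim follows from $p_y\ge(\gamma+\beta)^2$ and (2). If $\beta<\beta_0$, then $p_y\ge1-(m-1)\beta^2\ge(\gamma+\beta_0)^2$. Hence $p_y-\lambda\beta^2\ge(\gamma+\beta_0)^2-\lambda\beta_0^2=\tau$.

**Part 2.** We have $p_y>p_b$, and
$$(1-1/\lambda)(p_y-\lambda p_b)=p_y+p_b-(p_y/\lambda+\lambda p_b)\le(\sqrt{p_y}-\sqrt{p_b})^2. \tag{3}$$
Equality holds when $p_y/p_b=\lambda^2$.

**Part 3.** By (2), every point of the segment from $p^{\rm con}$ to $p^{\rm div}$ satisfies $p_1-\lambda p_2=\tau$. Answer 2 is a most common mistake throughout. Along the segment, $\sqrt{p_1/p_2}$ moves continuously from $1+\gamma/\beta_1\le\lambda$ to $1+\gamma/\beta_0\ge\lambda$. Take $p^\ast$ where it equals $\lambda$, and use the equality case of (3).

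**Part 4.** Solving the quadratic gives $\beta_0=\big(\sqrt{m-(m-1)\gamma^2}-\gamma\big)/m$, which lies in $[1/(2\sqrt m),1/\sqrt m]$. The same formula with $m=2$ gives $\beta_1$. Hence $\lambda-1=\Theta(\gamma)$ and $\tau=\Theta(\gamma^2+\gamma/\sqrt m)=\Theta(\gamma/\sqrt M)$, so $\Phi=\Theta(\gamma^2/\sqrt M)$.

For fixed $m$ and $\gamma\to0$, we have $\Phi\sim4\gamma^2\beta_0\beta_1/(\beta_0+\beta_1)^2$, with $\beta_0\to1/\sqrt m$ and $\beta_1\to1/\sqrt2$. ∎

### A.2. Proofs of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* Let $Z_{x,t}$ be the answer drawn in iteration $t$, and put
$$g_t(x,b)=\mathbf 1\{Z_{x,t}=y_x\}-\lambda\mathbf 1\{Z_{x,t}=b\}\in[-\lambda,1].$$
The $w_t$ are exponential weights for the losses $g_t$. The standard regret bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) gives, for every $(x,b)$,
$$\frac1T\sum_t\langle w_t,g_t\rangle-\frac1T\sum_tg_t(x,b)\le\frac{\log(Qm)}{\eta T}+\frac{\eta(1+\lambda)^2}8\le\frac\varepsilon2 .$$
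The oracle does at least as well as the policy of cost at most $n$. By Lemma 4.1(1), the mean of $\langle w_t,g_t\rangle$ given the past is therefore at least $\tau$.

Apply the Azuma–Hoeffding inequality to the lower tail of the first average and the upper tail of each second average. There are at most $Qm$ averages. Each deviates from its average conditional mean by $\varepsilon/4$ with probability at most $\exp(-T\varepsilon^2/(8(1+\lambda)^2))\le\delta/(Qm)$.

If none does, the returned mixture satisfies $p_{x,y_x}-\lambda p_{x,b}\ge\tau-\varepsilon$ for all $(x,b)$. By Lemma 4.1(2), every margin is at least $\sqrt{\Phi-\varepsilon}$. ∎

*Proof of Proposition 4.3.* Let $g=p_1^{\rm div}-p_2^{\rm div}=\gamma^2+2\gamma\beta_0$ and $g'=(1+\gamma/2)g<1$. Take the class of mixtures of $p^{\rm div}$ and
$$q=\big((1+g')/2,\ (1-g')/2,\ 0,\dots,0\big).$$
The expected untilted reward is $(1+p_1-p_2)/2$, which is uniquely maximized at $q$. Its squared margin is $1-\sqrt{1-g'^2}$. This is $\Theta(g^2)$, and is asymptotic to $g^2/2$ as $\gamma\to0$. Finally, $g=\Theta(\gamma/\sqrt M)$, and $g\sim2\gamma/\sqrt m$ for fixed $m$. ∎

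### A.3. Proof of Theorem 4.4

A *Label Cover* instance consists of a biregular bipartite graph on $\mathcal U\cup\mathcal V$, alphabets $\Sigma_{\mathcal U}$ and $\Sigma_{\mathcal V}$, and a map $f_{uv}:\Sigma_{\mathcal U}\to\Sigma_{\mathcal V}$ for each edge. A labeling satisfies an edge if $f_{uv}$ sends the label of $u$ to the label of $v$.

We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges.

**Lemma A.1 (Forced Averaging).** *Fix $\delta>0$ and a list of rational distributions $p^1,\dots,p^K$, with repetitions allowed and mean $\bar p$. There is a polynomial-time reduction from Label Cover to tabular classes with $y_x=1$ for all $x$, such that for a uniformly random question $x$:*

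- *in the Yes case, some policy makes $p_x^\pi$ uniform on the list;*
- *in the No case, every policy has $\mathbb E_x\|p_x^\pi-\bar p\|_2^2\le\delta$.*

*Proof.* The questions are the pairs $(v,h)$ with $v\in\mathcal V$ and $h:\Sigma_{\mathcal V}\to[K]$. The context is a uniformly random neighbor $u$ of $v$. The action is a label $a\in\Sigma_{\mathcal U}$, and the answer is drawn from $p^{h(f_{uv}(a))}$.

Suppose the policy plays a satisfying labeling in which $v$ has label $\ell_v$. Then question $(v,h)$ has answer distribution $p^{h(\ell_v)}$, and $h(\ell_v)$ is uniform on $[K]$.

In the No case, fix any policy and let $q_v$ be the law of $f_{uv}(a)$ given $v$. Label each $u$ at random according to the policy, and label each $v$ by the mode of $q_v$. This satisfies an expected fraction $\mathbb E_v\max_\ell q_v(\ell)$ of the edges, so that quantity is at most $\delta$. Moreover,
$$p^\pi_{(v,h)}-\bar p=\sum_\ell q_v(\ell)\big(p^{h(\ell)}-\bar p\big).$$
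For uniform $h$, the vectors $p^{h(\ell)}-\bar p$ are independent and centered, with mean squared norm at most 1. The mean squared norm of the sum is thus at most $\sum_\ell q_v(\ell)^2\le\max_\ell q_v(\ell)$. ∎

*Proof of Theorem 4.4.* Moving $p^{\rm div}$ or $p^{\rm con}$ toward the correct answer strictly increases its margin. So each can be approximated by rational distributions of margin at least $\gamma$. By Lemma 4.1(3), there is a list of such distributions whose mean $\bar p$ is as close to $p^\ast$ as we wish.

Apply Lemma A.1 to this list. Give each question a twin with the same context distribution, with answers 1 and 2 exchanged in its answer table, and with correct answer 2. The Yes case follows at once. The margin bound in the No case follows from Markov's inequality and continuity of $H$, once $\delta$ is small.

Now consider a scheme in the No case. By fixing its randomness, we may assume it is deterministic. Couple its answers, one step at a time, with independent draws from $\bar p$. The probability that they first differ at step $t$ is at most
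$$\mathbb E_{\omega\sim\bar p^{\otimes(t-1)}}\,\mathrm{TV}\big(p_x^{\pi(\omega)},\bar p\big),$$
where $\pi(\omega)$ is the policy chosen after history $\omega$. The law of $\omega$ here does not depend on $x$. So the average of this bound over the original questions is at most $\sqrt{m\delta}$.

The same holds for the twins with $\bar p'$, where the prime exchanges answers 1 and 2. Hence the scheme's average error is at least
$$\tfrac12\big(1-\mathrm{TV}(\bar p^{\otimes N},\bar p'^{\otimes N})\big)-N\sqrt{m\delta}.$$
As $\bar p\to p^\ast$, the first term tends to
$$\mathrm{err}_N:=\Pr(N_2>N_1)+\tfrac12\Pr(N_2=N_1),$$
where $N_1,N_2$ are vote counts under $p^\ast$. Cramér's theorem gives $\mathrm{err}_N=(1-\Phi)^{N+o(N)}$. ∎

### A.4. Proof of Theorem 4.5(1)

**Lemma A.2 (Spectral Training).** *If a read-out class contains a policy of cost at most $n$, then a policy $F$ satisfying (1) can be found in polynomial time. For every question and every $J\subseteq[m]$,*
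$$\|G\mathbf 1_J\|_2\le\sigma^2\sqrt{|J|},\qquad\|p\|_2\le\sigma,\qquad\|p\|_2\le\sigma^2\sqrt M. \tag{4}$$

*Proof.* Every probability vector satisfies $F(s)F(s)^\top\preceq\mathrm{diag}(F(s))$. For the policy of cost at most $n$, this gives $\|G\|_{\rm op}\le p_y$. Also $p_y\ge\gamma^2$, so $\sigma\le\sqrt{p_y}$. Therefore $p_y-p_b\ge\gamma\sqrt{p_y}\ge\gamma\sigma$.

The quantity $\|G_x\|_{\rm op}^{1/2}$ is the operator norm of the matrix with rows $\sqrt{P_x(s)}\,F(s)^\top$. It is thus convex and Lipschitz in $F$. So $\min_{x,b}(p_{x,y_x}-p_{x,b}-\gamma\sigma_x)$ is a concave Lipschitz function on a product of simplices, with nonnegative maximum. Subgradient ascent finds a point of value at least $-\gamma^2/2$ in polynomial time. Since $\sigma_x\ge\gamma$, this point satisfies (1).

The first bound in (4) follows from $\|G\|_{\rm op}\le\sigma^2$, and the second from $pp^\top\preceq G$. For the third, $p=G\mathbf 1$ gives $\|p\|_2\le\sigma^2\sqrt m$, while $\|p\|_2\le\sigma\le\sigma^2/\gamma$. ∎

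*Proof of Theorem 4.5(1).* Given trace $s$, let the ballot be the empirical distribution of $k$ independent draws from $F(s)$. Then $X=B_y-B_b$ lies in $[-1,1]$ and has mean at least $\gamma\sigma/2$. By (4),
$$\mathbb EX^2\le\mathbb E(F_y-F_b)^2+(p_y+p_b)/k\le2\sigma^2(1+\sqrt M/k)=:v.$$
Take $t=\gamma\sigma/(4v)\le1$, and use $e^{-z}\le1-z+z^2$ for $|z|\le1$. This gives
$$I(X)\ge\frac{t\gamma\sigma}2-t^2v=\frac{\gamma^2}{32(1+\sqrt M/k)}.\qquad∎$$

### A.5. Proof of Theorem 4.5(2)

We build traces that record the answers of many hypothetical voters. A policy of finite cost must behave, on average, like a weighted vote of these voters. If its ballots are short and its cost is low, most of the weight must sit on a few voters. Those voters then give a good Label Cover labeling.

**Lemma A.3 (Rarely Nonzero Variables).** *Let $X$ be bounded, with $\mathbb EX>0$ and $q=\Pr(X\ne0)$. Then $I(X)\le q\,(\mathbb EX/\mathbb EX_+)^2$.*

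*Proof.* Put $\rho=\mathbb EX_-/\mathbb EX_+\in[0,1)$ and $z=t\,\mathbb EX_+/q$. Jensen's inequality, conditional on $X\neq0$, gives
$$1-\mathbb Ee^{-tX}=\mathbb E(1-e^{-tX_+})-\mathbb E(e^{tX_-}-1)\le q(1-e^{-z}-\rho z).$$
The supremum over $z\ge0$ is $q(1-\rho+\rho\log\rho)$. This is at most $q(1-\rho)^2$, because $\log\rho\le\rho-1$. ∎

**The reduction.** The hypothesis gives $M>c^{-2}$. By taking $c$ small, we may assume that $m$ and $1/\gamma$ exceed any given absolute constant. Put $\kappa=1/\lfloor\sqrt M\rfloor$ and $\theta=3\gamma\kappa$. Then $\kappa\ge\gamma$, $\kappa\ge m^{-1/2}$, and $\theta\ge\gamma^2+2\gamma/\sqrt m$.

For an alphabet $\Sigma$, a *word* is an element $z\in[m]^\Sigma$. Write $\bar y$ for the constant word $y$, and identify a word with its point mass. A distribution on words is *$y$-valid* if the law $\mu$ of every coordinate $z_\ell$ has margin at least $\gamma$ for the answer $y$. Either of the following suffices for a coordinate:

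- **(V1)** $\mu_y-\mu_j\ge2\gamma$ for all $j\ne y$.
- **(V2)** $\mu$ puts mass $\theta$ on $y$ and spreads the remaining mass uniformly on $[m]$.

Given a Label Cover instance, create a trace $(v,z)$ for each vertex $v$, on either side, and each word $z$ over its alphabet. For each edge, identify the traces $(v,z)$ and $(u,z\circ f_{uv})$.

At each vertex, create a question with correct answer $y$ for every $y$-valid distribution whose probabilities are multiples of $1/D$. Here $D$ is a common denominator of the finitely many distributions used below. It depends only on $m$, $\gamma$ and the alphabets, so the reduction takes polynomial time.

If the labeling $(\ell_v)$ satisfies all edges, then the policy $(v,z)\mapsto z_{\ell_v}$ respects the identifications. By validity, its cost is at most $n$.

Conversely, suppose some $k$-ballot policy has cost at most $cn\sqrt M/k$. We construct a labeling that satisfies a fraction of the edges depending only on $M$.

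Fix a vertex. For a distribution $P$ on words, let $U_{yb}(P)$ be the mean of $B_y-B_b$. Finite cost and Jensen's inequality imply that $U_{yb}(P)>0$ on every question with correct answer $y$. Rescale the ballots so that $\max_{y\ne b}U_{yb}(\bar y)=1$. This does not change $I$. Constant words are identified along edges, so adjacent vertices use the same scale. All $O(\gamma)$ terms below have absolute constants.

**Step 1: mean ballots are nearly linear.** For $y\ne b$, define $d^{yb}(P)\in[-1,1]^\Sigma$ by
$$d^{yb}_\ell(P)=P(z_\ell=y)-P(z_\ell=b).$$
We claim that
$$d^{yb}(P)=d^{yb}(P')\ \Rightarrow\ |U_{yb}(P)-U_{yb}(P')|\le18\gamma,\qquad d^{yb}(P)=0\ \Rightarrow\ |U_{yb}(P)|\le21\gamma. \tag{5}$$

Call $P$ *balanced* if $P(z_\ell=y)=P(z_\ell=b)\ge1/3$ for all $\ell$. In that case $(1-2\gamma)P+2\gamma\bar y$ is $y$-valid by (V1), and $(1-2\gamma)P+2\gamma\bar b$ is $b$-valid. Since $U_{by}=-U_{yb}$, positivity on these two questions gives $|U_{yb}(P)|\le2\gamma/(1-2\gamma)\le3\gamma$.

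Now suppose $d^{yb}(P)=d^{yb}(P')$. Let $P''$ have independent coordinates in $\{y,b\}$, with $d^{yb}(P'')=-d^{yb}(P)/2$. Both $(P+2P'')/3$ and $(P'+2P'')/3$ are balanced. Subtracting their bounds proves the first claim. The second follows by taking $P'$ balanced.

**Step 2: weights of sets of labels.** For $A\subseteq\Sigma$, let $[A:i,j]$ be the word equal to $i$ on $A$ and to $j$ elsewhere. Define $w_{yb}(A)=U_{yb}([A:y,j])$, where $j$ is the smallest answer outside $\{y,b\}$. By (5),
$$d^{yb}(P)=\pm\mathbf 1_A\ \Rightarrow\ U_{yb}(P)=\pm w_{yb}(A)+O(\gamma).$$
For the minus sign, average $P$ with $[A:y,j]$ to get $d^{yb}=0$. In particular, $w_{by}(A)=w_{yb}(A)+O(\gamma)$.

For distinct answers $y,b,b',j$, we have $U_{yb}-U_{yb'}=U_{b'b}$ and $d^{b'b}([A:y,j])=0$. Hence $w_{yb'}(A)=w_{yb}(A)+O(\gamma)$ as well. Any ordered pair of answers reaches $(1,2)$ in at most three such moves.

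Put $w=w_{12}$. There is then an absolute constant $C\ge1$ such that:

- **(W1)** if $d^{yb}(P)=\mathbf 1_A$, then $|U_{yb}(P)-w(A)|\le C\gamma$;
- **(W2)** $|w(\emptyset)|\le C\gamma$ and $w(\Sigma)\ge1-C\gamma$;
- **(W3)** $|w(A\cup A')-w(A)-w(A')|\le C\gamma$ for disjoint $A,A'$.

Property (W2) follows from (5) and the normalization. For (W3), apply (5) to the average of $[A:1,3]$ and $[A':1,3]$, and the average of $[A\cup A':1,3]$ and $[\emptyset:1,3]$.

Writing $w_v$ for the weight function at vertex $v$, the identifications give, on every edge,
$$w_v(A)=w_u\big(f_{uv}^{-1}(A)\big). \tag{6}$$

**Step 3: the weight cannot be spread out.** Put $h=10C\kappa$ and $K=\lfloor1/(10h)\rfloor$. Then $C\gamma\le h/10$, and for large $M$,
$$\sqrt M/(400C)\le K\le\sqrt m/100 .$$
We claim that there are no $K$ disjoint sets $A_1,\dots,A_K$, each of weight at least $h$.

Suppose there are, and call them blocks. Let $P_{i,y}$ be the law of the following word. It equals $y$ on $A_i$. On each other block, and on the complement of all the blocks, it is constant with an independent uniform value. For $y\ne b$, define
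$$T_{i,y,b}=\theta\bar y+(1-\theta)\Big[(\tfrac12+\gamma)P_{i,y}+(\tfrac12-\gamma)P_{i,b}\Big].$$
This is $y$-valid, by (V1) on $A_i$ and (V2) elsewhere.

Let $X$ be $B_y-B_b$ under $T_{i,y,b}$, and let $X'$ be $B_b-B_y$ under $T_{i,b,y}$. Write $W=w(A_i)\ge h$. By (W1), both $\alpha=U_{yb}(P_{i,y})$ and $\alpha'=U_{by}(P_{i,b})$ lie in $[0.9W,1.1W]$. Therefore
$$\mathbb EX+\mathbb EX'\le2\theta+2\gamma(\alpha+\alpha')\le6\gamma\kappa+4.4\gamma W\le5\gamma W.$$
Both means are positive, so
$$0<\mathbb EX\le5\gamma W,\qquad \mathbb EX_+\ge(1-\theta)\alpha/2\ge0.4W. \tag{7}$$

Next we choose $(i,y,b)$ so that $X$ is rarely nonzero. Draw $i$ and the distinct answers $y,b$ uniformly, and then draw a word from $P_{i,y}$. The values of the $K$ blocks are independent and uniform, and the word is independent of $i$. So the ballot is independent of $i$ too.

The number of blocks whose value lies in the ballot's support is at most $k$ plus the number of pairs of blocks with equal values. Hence $y$ lies in the support with probability at most $(k+K^2/m)/K\le2k/K$. The answer $b$ lies in it with probability at most $k/(m-1)\le k/K$.

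By symmetry, the same total $3k/K$ holds for words drawn from $P_{i,b}$. Also $\theta\le1/K$. So some triple has $\Pr(X\ne0)\le4k/K$. For this triple, Lemma A.3 and (7) give
$$I(X)\le\frac{4k}{K}(12.5\gamma)^2\le\frac{250000\,C\,k}{n\sqrt M}.$$
If $c<1/(250000\,C)$, this contradicts the assumed cost. The claim follows.

**Step 4: decoding.** Call a label $\ell$ *heavy* if $w(\{\ell\})\ge h$. By Step 3, each vertex has fewer than $K$ heavy labels.

Let $A$ contain no heavy label. Split it into pieces by adding labels one at a time, closing a piece as soon as its weight reaches $h$. By (W2) and (W3), each piece has weight at most $2.1h$. By Step 3, there are at most $K-1$ closed pieces and one leftover piece. Repeated use of (W3) gives
$$w(A)\le2.2Kh\le0.22 .$$

Consider an edge $(u,v)$, and let $A$ now be the set of heavy labels of $v$. Suppose $f_{uv}^{-1}(A)$ contains no heavy label of $u$. Then (6) gives $w_v(A)\le0.22$. The complement of $A$ also has weight at most $0.22$. So $w_v(\Sigma_{\mathcal V})\le0.44+C\gamma$, which contradicts (W2).

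Thus every edge is satisfied by some pair of heavy labels. Giving each vertex a uniformly random heavy label satisfies at least a $K^{-2}$ fraction of the edges in expectation. Since $K$ does not depend on the alphabets, we can start from Label Cover with $\delta<K^{-2}$. This completes the proof. ∎

### A.6. Proof of Theorem 4.6

Take $F$ from Lemma A.2 and fix a question. Set
$$\rho=M^{1/(2R)},\qquad\Lambda=\log(4mR/\delta),\qquad n_0=\lceil800\rho\Lambda/\gamma^2\rceil .$$
The procedure uses at most $R(L+1)n_0$ samples, as claimed. After round 1 the shortlist has fewer than $m$ answers, so abstention is always possible.

**Moments.** Condition on the shortlist $J$ of round $t$, and fix $j\in J$. Take one sample $Z_\ell$ from each batch, and put
$$Y=\sum_\ell2^{-\ell}\mathbf 1\{Z_\ell=j\},\qquad V=\sum_\ell4^{-\ell}\mathbf 1\{Z_\ell=j\}.$$
Both lie in $[0,2]$. The estimates $\hat p_j$ and $\hat v_j$ are averages of $n_0$ independent copies of $Y$ and $V$. Writing $\ell(s)$ for the level of $s$, we have
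$$\mathbb EY=p_j,\qquad\mathrm{Var}\,Y\le\mathbb EV=\mathbb E\big[2^{-\ell(s)}F_j(s)\big]=:v_j,\qquad\mathrm{Var}\,V\le2v_j .$$

The definition of levels gives $2^{-\ell(s)}\le2F_J(s)+\gamma$. Hence $v_j\le2(G\mathbf 1_J)_j+\gamma p_j$, and (4) gives $\|v\|_2\le3\sigma^2\sqrt{|J|}$. In round 1 we have $v=p$, so $\|v\|_2\le\sigma^2\sqrt M$. In every round, therefore,
$$\|v\|_2\le3\sigma^2\sqrt{M^{1-(t-1)/R}}. \tag{8}$$

**Concentration.** By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the following hold in all rounds and for all $j\in J$:
$$|\hat p_j-p_j|\le\sqrt{\frac{2v_j\Lambda}{n_0}}+\frac{2\Lambda}{n_0},\qquad
|\hat v_j-v_j|\le\sqrt{\frac{4v_j\Lambda}{n_0}}+\frac{2\Lambda}{n_0}\le\frac{v_j}2+\sigma^2 . \tag{9}$$

**Departing answers have accurate scores.** Suppose $j$ leaves the shortlist in round $t$, and let $m_t$ be the number of answers kept. Then $m_t+1\ge M^{1-t/R}$, including when $t=R$.

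Consider the $m_t+1$ answers with the largest $\hat v$. By (8), one of them, say $j'$, has
$$v_{j'}\le\|v\|_2/\sqrt{m_t+1}\le3\sigma^2\rho.$$
Since $j$ was not kept, $\hat v_j\le\hat v_{j'}$. Two uses of (9) give
$$v_j\le2\hat v_j+2\sigma^2\le3v_{j'}+4\sigma^2\le13\sigma^2\rho .$$
Substituting this into the first bound of (9),
$$|\hat p_j-p_j|\le\sqrt{26/800}\;\gamma\sigma+\gamma^2/400<\gamma\sigma/4 .$$

Every answer eventually leaves the shortlist, so every score has error less than $\gamma\sigma/4$. By (1), the correct answer has the highest score. ∎

### A.7. Proof of Theorem 4.7

Write $f=\mathrm{Acc}(\cdot\,;N_0)$ and $g=\mathrm{Acc}(\cdot\,;N)$. Both are polynomials with rational coefficients. The concave envelope $\bar f$ is continuous on the simplex, and $\bar f(p)$ is the maximum of $\mathbb Ef(P)$ over finitely supported $P$ with mean $p$.

The feasible pairs $(\mathbb E\bar f(P),\mathbb Eg(P))$ form a compact convex subset of the plane. So the minimum defining $\Psi$ is attained with finite support. Also $\Psi$ is convex and lower semicontinuous on $[0,1]$, and hence continuous.

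**Part 1.** Let $\Gamma$ be the set of points of $\Delta^m$ whose coordinates are multiples of $1/D$, for a large constant $D$. Maximize $\mathbb E_x\sum_{q\in\Gamma}\nu_x(q)f(q)$ over policies $\pi$ and distributions $\nu_x$ on $\Gamma$ with mean $p_x^\pi$. This is a linear program of polynomial size.

Every point of the simplex is a mixture of grid points within $1/D$ of it in each coordinate. So the optimum is at least $a-\varepsilon'$, where $\varepsilon'\to0$ as $D\to\infty$. The optimal policy then has $\mathbb E_x\bar f(p_x^\pi)\ge a-\varepsilon'$. By the definition and continuity of $\Psi$, it has $\mathbb E_xg(p_x^\pi)\ge\Psi(a)-\varepsilon$ for large $D$.

**Part 2.** Let the minimizer for $\Psi(a)$ take values $P_i$ with probabilities $\omega_i$. For each $i$, choose a rational list whose mean is close to $P_i$ and on which the average of $f$ is close to $\bar f(P_i)$.

Apply Lemma A.1 to each list, using the same Label Cover instance and disjoint sets of contexts. Take the union, and repeat questions so that the parts have proportions close to $\omega_i$.

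In the Yes case, some policy has an average of $f$ close to $\sum_i\omega_i\bar f(P_i)\ge a$. In the No case, $g$ is Lipschitz, so every policy has an average of $g$ close to $\sum_i\omega_ig(P_i)=\Psi(a)$. Both errors are below $\varepsilon$ once the approximations are fine enough and $\delta$ is small enough. ∎
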